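# Nearly Tight Lower Bounds for Optimal Prompt-LTL Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tentrup, Weinert, and Zimmermann showed that the least bound with which a Prompt-LTL specification is realizable can be approximated within a factor of two in time $2^{2^{O(n)}}$, the cost of LTL realizability. Here and below, $n$ is the number of distinct subformulas. We determine how far this result can be improved.

The exact optimum cannot be computed in time $2^{2^{o(n^{3/2})}}$, and optimal strategies may need $2^{2^{\Omega(n^{3/2})}}$ memory states. In time $2^{2^{O(n)}}$, one can attain the factor $1+2^{-cn}$ for every constant $c$, but no factor $1+2^{-\omega(n)}$. These lower bounds are unconditional. We also show that the exponent $3/2$ cannot be raised: the optimum and an optimal strategy are computable in time $2^{2^{O((n\log n)^{3/2})}}$.

## 1 Introduction

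A Prompt-LTL specification demands that certain eventualities are fulfilled within a common bound, and one would like to synthesize an implementation for which this bound is minimal. Tentrup, Weinert, and Zimmermann [11] showed that coming within a factor of two of the minimum costs no more than LTL synthesis. They asked whether the exact minimum can be had at the cost of LTL synthesis as well, both in time and in memory. We show that it cannot, when the cost is measured in the number $n$ of subformulas. The cost remains doubly exponential, but its top exponent grows from $n$ to about $n^{3/2}$.

Realizability is a game in which one player supplies inputs and the other answers with outputs, aiming to satisfy a given formula. For LTL, it can be solved in time $2^{2^{O(n)}}$ and is 2EXPTIME-complete [9, 10]. Prompt-LTL [6], a fragment of Parametric LTL [1], adds an operator $\mathbf{F_P}$ meaning "within $k$ steps". Kupferman, Piterman, and Vardi [6] showed with their alternating color technique that the existence of a realizable bound $k$ can also be decided in time $2^{2^{O(n)}}$. The approximation algorithm of [11] builds on this technique and has the same running time.

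For model checking, optimal bounds are computable in polynomial space [1]. For realizability, the best published algorithm is due to Zimmermann [14] and is triply exponential. (The conference version of [14] stated a doubly-exponential bound, which the journal version does not retain.) We know of no earlier lower bound on the time or memory needed for optimization beyond those inherited from LTL. The closest result of this kind concerns parity games with costs on explicit arenas, where Weinert and Zimmermann [13] showed that optimal play is PSPACE-complete and needs more memory than winning.

### 1.1 Our Contributions

Our main results are the lower bounds in the following table. Every entry applies both to the running time and to the size of strategies.

| Precision | Not sufficient (Theorems 2 and 3) | Sufficient (Theorem 4) |
|---|---|---|
| factor $1+\varepsilon$ | $2^{2^{O(n)}/\varepsilon^{1-\eta}}$, for any fixed $\eta>0$ | $2^{2^{O(n)}/\varepsilon}$ |
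| exact | $2^{2^{o(n^{3/2})}}$ | $2^{2^{O((n\log n)^{3/2})}}$ |

We also locate the limit of the running time $2^{2^{O(n)}}$. It suffices for the factor $1+2^{-cn}$, for every constant $c$, and for no factor $1+2^{-\omega(n)}$.

The obstacle to a lower bound is that Prompt-LTL can only say that something happens early enough. It cannot say that something happens late enough. We nevertheless construct a formula with $O(b^2)$ subformulas that, for one particular bound, retrieves an arbitrary entry from a table of length $2^{b^3}$. The index is revealed only after the table has passed. The construction shares subformulas heavily, so it matters that size is the number of distinct subformulas, as in [11, 14].

The upper bounds show that this construction is close to the best possible. Their core is a compression argument for a class of monotone circuits, in which the exponent $3/2$ appears a second time.

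## 2 Definitions

Intervals consist of integers, logarithms are binary, and $[E]\in\{0,1\}$ is the truth value of a statement $E$. The precision $\varepsilon$ is always the reciprocal of a positive integer.

### 2.1 Prompt-LTL

Formulas over a finite set $P$ of propositions are generated by
$$\varphi ::= p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi\mid\mathbf{F_P}\varphi .$$
They are evaluated at a position $i$ of a word $w\in(2^P)^\omega$ with respect to a bound $k\ge0$. The formula $\mathbf{F_P}\psi$ holds at $i$ if $\psi$ holds at some position in $[i,i+k]$. The other operators, and the abbreviations $\mathbf F$ and $\mathbf G$, have their usual meaning. We write $(w,k)\models\varphi$ if $\varphi$ holds at position $0$. Satisfaction is preserved when $k$ increases.

The size $|\varphi|$ is the number of distinct subformulas, and algorithms receive a formula as the list of its subformulas. Formulas without $\mathbf{F_P}$ are LTL formulas. We negate these freely, which changes their size by a constant factor.

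### 2.2 Prompt-LTL Realizability

Let the propositions of $\varphi$ be partitioned into inputs $I$ and outputs $O$. In each round, Player $I$ chooses a subset of $I$, and then Player $O$ chooses a subset of $O$. A strategy for Player $O$ *realizes $\varphi$ with respect to $k$* if $(w,k)\models\varphi$ for every resulting word $w$. A strategy has *size* at most $N$ if it is computed by a Mealy machine with $N$ states that reads the moves of Player $I$.

Let $\mathrm{opt}(\varphi)$ be the least $k$ with respect to which $\varphi$ is realizable, or $\infty$ if there is none. To *approximate it within a factor $\rho$* is to return a value $k$ with $\mathrm{opt}(\varphi)\le k\le\rho\cdot\mathrm{opt}(\varphi)$.

**Theorem 1** ([6, 14]). *There is a constant $c$ such that $\mathrm{opt}(\varphi)\le2^{2^{c|\varphi|}}$ for every realizable $\varphi$.*

We use four further standard results.

- Every language decidable in time $2^{O(m)}$ is accepted by an alternating Turing machine that uses only the $m$ cells holding its input [2].
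- For time-constructible $t(m)\ge2^m$, some language is decidable in $t(m)$ steps for all large $m$, but not in time $O(t(m)^{1/3})$ [5].
- A Büchi automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ colors. It is computable in time polynomial in this bound and the size of the alphabet [8].
- A parity game with $m$ vertices and $d$ colors can be solved, and a positional winning strategy computed, in time $m^{O(d)}$ [4].

## 3 Lower Bounds on Memory and Time

We first construct the lookup formula, which works on words of a fixed format. We then show how to enforce this format in a game, and finally derive the lower bounds.

### 3.1 Looking Up a Table Entry

Fix $b\ge2$ and let
$$B=2^b,\qquad D=b^2,\qquad K=B^D=2^{b^3},\qquad R=D+2.$$
For $0\le c<K$, let $c_0,\dots,c_{D-1}$ be the base-$B$ digits of $c$, least significant first. For $0\le z<B$, let $z[1],\dots,z[b]$ be the bits of $z$, most significant first. Put $z^{(0)}=z$ and $z^{(1)}=B-1-z$, so that $z^{(v)}[j]=z[j]\oplus v$.

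We divide an $\omega$-word into *rows* of length $K$, with *columns* $0,\dots,K-1$, and group the rows into *frames* of $R$ rows. In temporal order, a frame consists of the *digit rows* $D-1,\dots,0$, the *table row*, and the *query row*. The word is *framed* if it satisfies the following conditions.

1. The proposition $\mathit{odd}$ holds exactly in the odd rows, $\mathit{last}$ exactly in the last column, and $\mathit{start}$ exactly at the first position of each frame.
2. In column $c$ of every row, $l_1,\dots,l_b$ give the bits of $\min(c,B-1)$. In column $c$ of digit row $i$, the propositions $d_1,\dots,d_b$ give the bits of $c_i$.
3. Every frame has a *query* $u\in[0,K-1]$. In its query row, $\mathit{mark}$ holds exactly in column $u$, and $m_i^v$ holds exactly in column $u_i^{(v)}$, for $0\le i<D$ and $v\in\{0,1\}$. These propositions hold only in query rows.

With the bound $K$, the prompt operator can carry the condition $c\ge u$ from the query row back to earlier rows. To select column $u$, we also need $c\le u$, which we check one digit per row. This requires the bits of each digit. We extract them from the positions of the digit and its complement, using a decoder of size $O(b^2)$. One decoder serves all $b^2$ digits, since they reach it in different rows.

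**Lemma 1.** *For every LTL formula $\theta$, there is a formula $\mathrm{look}(\theta)$ of size $O(b^2+|\theta|)$ with the following property. Consider a frame of a framed word, and let $u$ be the query of the next frame. Then $\mathrm{look}(\theta)$ holds at the first position of the frame with respect to $K$ if, and only if, $\theta$ holds in column $u$ of the frame's table row.*

*Proof.* Define
$$\mathbf N\psi=(\mathit{odd}\wedge\mathbf{F_P}(\neg\mathit{odd}\wedge\psi))\vee(\neg\mathit{odd}\wedge\mathbf{F_P}(\mathit{odd}\wedge\psi)),\qquad \mathbf E\psi=\neg\mathit{last}\ \mathbf U\ (\mathit{last}\wedge\mathbf N\psi).$$
With respect to $K$, the formula $\mathbf N\psi$ holds in column $c$ iff $\psi$ holds in some column $c'\le c$ of the next row. Hence $\mathbf E\psi$ holds iff $\psi$ holds somewhere in the next row. Both operators add a constant number of subformulas.

Give *height* $0$ to the query row of the next frame, and let heights increase towards the past. The query rows are those whose height is divisible by $R$. In the frame under consideration, the table row has height $R+1$ and digit row $i$ has height $R+2+i$. Put $h_i=R+2+i-b$, which is positive.

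*Delivering the digits.* Let
$$\alpha^v=\mathbf N^{h_0}\big(m_0^v\vee\mathbf N(m_1^v\vee\mathbf N(\cdots\vee\mathbf N m_{D-1}^v))\big).$$
Since $\mathbf N$ distributes over disjunction, $\alpha^v$ is equivalent to $\bigvee_{i'}\mathbf N^{h_{i'}}m_{i'}^v$. At height $h_i$, disjunct $i'$ refers to height $i-i'$, which is a query row only for $i'=i$. So at height $h_i$, the formula $\alpha^v$ holds exactly in the columns $c\ge u_i^{(v)}$.

*Decoding a digit.* For $j=1,\dots,b$ and $v\in\{0,1\}$, let
$$\gamma_j^v=\mathbf E\Big(\mathbf N^{j-1}\alpha^v\wedge\neg l_j\wedge\bigwedge_{1\le t<j}\big(\neg l_t\vee\mathbf N^{j-1-t}\gamma_t^{1-v}\big)\Big).$$
We claim that, in every column at height $h_i+j$, the formula $\gamma_j^v$ holds iff $u_i[j]=v$.

We use induction on $j$. Write $z=u_i^{(v)}$ and $\bar c=\min(c,B-1)$. At height $h_i+j-1$, the formula $\mathbf N^{j-1-t}\gamma_t^{1-v}$ holds iff $z[t]=1$, by the induction hypothesis. Thus the argument of $\mathbf E$ holds in column $c$ of that row iff
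$$c\ge z,\qquad \bar c[j]=0,\qquad\text{and}\qquad\bar c[t]\le z[t]\text{ for all }t<j.$$
If $z[j]=0$, then $c=z$ satisfies these conditions. If $z[j]=1$, then the last two conditions imply $\bar c<z$, while the first implies $\bar c\ge z$. Since $z[j]=0$ means $u_i[j]=v$, the claim follows.

*Selecting the column.* Let
$$\delta=\bigwedge_{j=1}^b(\neg d_j\vee\mathbf N^{b-j}\gamma_j^1).$$
Digit row $i$ has height $h_i+b$. There, $\delta$ holds in column $c$ iff $c_i[j]\le u_i[j]$ for all $j$. In particular, it holds in column $u$, and it implies $c_i\le u_i$. Now define
$$\lambda_0=\theta\wedge\mathbf N^{R+1}\mathit{mark},\qquad\lambda_{i+1}=\delta\wedge\mathbf N\lambda_i,\qquad\mathrm{look}(\theta)=\neg\mathit{last}\ \mathbf U\ \lambda_D.$$
We evaluate $\lambda_i$ at height $R+1+i$. For $i=D$, this is the first row of the frame, and $\mathrm{look}(\theta)$ says that $\lambda_D$ holds somewhere in it.

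If $\theta$ holds in column $u$ of the table row, then every $\lambda_i$ holds in column $u$.

Otherwise, we show that $\lambda_i$ holds only in columns $c$ with $\lfloor c/B^i\rfloor>\lfloor u/B^i\rfloor$. This is clear for $i=0$. If $\lambda_{i+1}$ holds in column $c$, then $\lambda_i$ holds in some column $c'\le c$, so $\lfloor c/B^i\rfloor>\lfloor u/B^i\rfloor$. Together with $c_i\le u_i$, this gives $\lfloor c/B^{i+1}\rfloor>\lfloor u/B^{i+1}\rfloor$. For $i=D$, both sides are zero, so $\lambda_D$ holds nowhere in its row.

*Size.* The formulas $\mathbf N^r\alpha^v$ with $r<b$ contribute $O(D)$ subformulas in total. There are $O(b^2)$ formulas $\mathbf N^r\gamma_t^v$ with $r<b$, and $O(b)$ conjunctions with $O(b)$ conjuncts each. The $\lambda_i$ add $O(D+|\theta|)$ subformulas. ∎

### 3.2 Enforcing the Format

Producing a framed word requires counters with $b^3$ bits, so we let a machine do it. A *transducer* is a deterministic Turing machine together with a finite set of moves for each player. It starts on a word $z$ of length $m$ and works in rounds. In each round, Player $I$ moves, then Player $O$ moves, and the machine reads both moves and outputs a letter over a set of $O(m)$ propositions. It may use time polynomial in $m$ per round and space polynomial in $m$ overall.

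Player $O$ wins the game $\mathcal G(z,\chi)$ with respect to $k$ if she can ensure that the output satisfies $\chi$ with respect to $k$. We reduce such games to realizability by the classical method in which one player writes a computation and the other points out errors [10, 12].

**Lemma 2.** *Fix a transducer. Given $z$ of length $m$ and a formula $\chi$, one can compute in polynomial time a number $T\ge1$ and a formula $\varphi$ with $m\le|\varphi|\in O(m+|\chi|)$ such that, for all $k$:*

1. *$\varphi$ is realizable with respect to $k$ iff Player $O$ wins $\mathcal G(z,\chi)$ with respect to $\lfloor k/T\rfloor$.*
2. *A strategy of size $N$ realizing $\varphi$ with respect to $k$ yields such a winning strategy of size at most $N\cdot2^{\mathrm{poly}(m)}$.*

*Proof.* Assume that the machine has one tape. Choose powers of two $W$ and $T$, polynomial in $m$ and large enough for what follows. A configuration is a word of length $W$ that starts with a separator, and the control state is attached to the scanned cell. The machine starts in a waiting state, which it leaves only on receiving a *tick*. It then reads the two moves and, within $T/W-1$ steps, returns to the waiting state. At that point, cell $j$ carries a flag iff the $j$-th proposition belongs to the output letter.

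At each position of the realizability game, Player $I$ supplies a counter value modulo $T$, a configuration symbol, and a move. Player $O$ supplies a move and a proposition $c$. Symbols and moves are encoded by constantly many propositions, with every valuation denoting one of them. The counter value modulo $W$ is the *address*, with bits $a_j$. The formula $\mathit{zero}$ says that the address is $0$. A tick is present if the counter is below $W$.

An LTL formula $\mathit{asm}$ of size $O(m)$ says that:

- the counter starts at zero and is incremented at every step;
- address $0$ always carries the separator; and
- the first $W$ symbols form the initial configuration.

The last part spells out $z$ with nested next operators, so it has at least $m$ subformulas.

The machine takes its tick and moves from the position that encodes its head. Thus, in a correct run, the symbol at a position $t\ge W$ with nonzero address is $\Delta(\beta_1,\beta_2,\beta_3)$. Here $\Delta$ is a fixed function, and $\beta_1,\beta_2,\beta_3$ describe the symbol, moves, and tick at positions $t-W-1$, $t-W$, and $t-W+1$. Define
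$$\mathit{ref}=\neg\mathit{zero}\wedge\bigwedge_j\big(a_j\leftrightarrow\mathbf F(c\wedge a_j)\big)\wedge\Big(\neg\mathit{zero}\ \mathbf U\ \big(\mathit{zero}\wedge\mathbf X(\neg\mathit{zero}\ \mathbf U\ (\neg\mathit{zero}\wedge c))\big)\Big).$$
Suppose that $\mathit{asm}$ holds and that $c$ holds at exactly one position $t$. If $t\ge W$ and $t$ has nonzero address, then $\mathit{ref}$ holds exactly at $t-W$. Otherwise it holds nowhere. Let $\mathit{err}$ say that $c$ holds exactly once and that
$$\bigvee_{\beta_1,\beta_2,\beta_3}\mathbf F\big(\beta_1\wedge\mathbf X(\beta_2\wedge\mathit{ref})\wedge\mathbf{XX}\beta_3\wedge\mathbf F(c\wedge\neg\Delta(\beta_1,\beta_2,\beta_3))\big).$$
This formula has size $O(m)$ and says that $c$ marks a violation of $\Delta$.

Let $A$ say that the counter equals $T-W$. It holds once every $T$ positions, at the start of the last configuration of a round. We translate $\chi$ into a formula $\chi'$ that is evaluated at these positions. The $j$-th proposition becomes $\mathbf X^j\mathit{flag}$, its negation becomes $\mathbf X^j\neg\mathit{flag}$, Boolean connectives are kept, and
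$$\begin{aligned}(\mathbf X\psi)'&=\mathbf X(\neg A\ \mathbf U\ (A\wedge\psi')),&(\psi\,\mathbf U\,\theta)'&=(\neg A\vee\psi')\ \mathbf U\ (A\wedge\theta'),\\(\mathbf{F_P}\psi)'&=\mathbf{F_P}(A\wedge\psi'),&(\psi\,\mathbf R\,\theta)'&=(A\wedge\psi')\ \mathbf R\ (\neg A\vee\theta').\end{aligned}$$
Then $|\chi'|\in O(m+|\chi|)$. Put
$$\varphi=\neg\mathit{asm}\vee\mathit{err}\vee\big(\neg A\ \mathbf U\ (A\wedge\chi')\big).$$
On a correct run, the last disjunct holds with respect to $k$ iff the output satisfies $\chi$ with respect to $\lfloor k/T\rfloor$.

If Player $O$ wins $\mathcal G(z,\chi)$, she realizes $\varphi$ as follows. She uses her winning strategy at the positions where the machine reads moves, and she marks the first violation of $\Delta$, if there is one.

Conversely, let $\sigma$ realize $\varphi$. In $\mathcal G(z,\chi)$, Player $O$ simulates $\sigma$ against an opponent who writes the correct run and repeats his current move for $T$ positions. She plays the move of $\sigma$ that the machine reads. The first two disjuncts of $\varphi$ fail on these plays, so she wins. Between rounds, she only needs to store the state of $\sigma$ and one configuration. ∎

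### 3.3 Paying for Precision

Both lower bounds use the same winning condition. Fix an alphabet $\Gamma$. Consider framed words in which every position also carries one symbol of $\Gamma$, and call the content of a table row a *table*. We add a proposition $\mathit{win}$ and propositions $\mathit{claim}_\tau$ for $\tau=\tau_0\tau_1\tau_2\in\Gamma^3$. A frame *claims* $\tau$ if $\mathit{claim}_\tau$ holds in column $0$ of its query row. Let
$$\chi_b=\mathbf F\,\mathit{win}\vee\bigvee_{\tau\in\Gamma^3}\mathbf F\big(\mathit{start}\wedge\mathrm{look}(\tau_0\wedge\mathbf X\tau_1\wedge\mathbf{XX}\tau_2)\wedge\mathbf N^{2R-1}\mathit{claim}_\tau\big).$$
This formula has size $O(b^2)$. By Lemma 1, it holds with respect to $K$ iff $\mathit{win}$ occurs, or some frame with query $u$ claims the triple that starts in column $u$ of the preceding frame's table row.

A transducer that receives $b^2$ in unary can produce framed words. It only has to store the current column, the row number modulo $2R$, and a query. In the constructions below, unspecified symbols and queries take a fixed default value, and claims and $\mathit{win}$ occur only as stated.

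For the memory bound, Player $I$ shows a table and afterwards asks for one of its entries.

**Theorem 2.** *For every sufficiently large $b$, there is a realizable formula $\varphi_b$ of size $O(b^2)$ with the following property, where $\varepsilon=2^{-b^3-1}$. Every strategy that realizes $\varphi_b$ with respect to some $k\le(1+\varepsilon)\,\mathrm{opt}(\varphi_b)$ has size at least*
$$2^{1/(4\varepsilon)}=2^{2^{b^3-1}}.$$
*In particular, optimal strategies for formulas of size at most $n$ may require size $2^{2^{\Omega(n^{3/2})}}$.*

*Proof.* Let $\Gamma=\{0,1\}$, and let moves be bits. The table of frame $0$ consists of the moves of Player $I$ in that row. In the table row of frame $1$, the first column in which he plays $1$ becomes the query $u$. The move of Player $O$ in that round is her *answer*, and frame $1$ claims all triples that begin with it. If Player $I$ never plays $1$ in that row, the transducer outputs $\mathit{win}$.

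With respect to $K$, Player $O$ wins a play iff no entry is requested or her answer is entry $u$ of the first table. She can therefore win by storing the table. Every winning strategy has at least $2^K$ states. Otherwise, two tables lead to the same state, and Player $I$ can ask for an entry in which they differ.

Apply Lemma 2 to this transducer and $\chi_b$ to obtain $\varphi_b$ and $T$. Then $\mathrm{opt}(\varphi_b)\le TK$. Hence $k\le(1+\varepsilon)\,\mathrm{opt}(\varphi_b)$ implies $k\le TK+T/2$, and so $\lfloor k/T\rfloor\le K$. By monotonicity and Lemma 2, a strategy of size $N$ for the bound $k$ satisfies $N\cdot2^{\mathrm{poly}(b)}\ge2^K$. For large $b$, this gives $N\ge2^{K/2}$. ∎

For the time bound, the tables are configurations of an alternating machine. In the next lemma, $z$ encodes a deterministic Turing machine together with an input.

**Lemma 3.** *There is a constant $C$ such that the following holds. Given $b\ge2$ and $z$ with $|z|\le K-2$, one can compute in time polynomial in $|z|+b$ a number $\kappa\ge1$ and a formula $\varphi$ with $|z|\le|\varphi|\le C(|z|+b^2)$ such that:*

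1. *If $z$ accepts within $2^K$ steps, then $\mathrm{opt}(\varphi)\le\kappa$.*
2. *Otherwise, $\mathrm{opt}(\varphi)\ge(1+1/K)\kappa$.*

*Proof.* Given $z$ padded to length $K-2$, one can decide in time $2^{O(K)}$ whether $z$ accepts within $2^K$ steps. So a fixed alternating machine $\mathcal A$ decides this on the cells of its input. Write its configurations as words in $\Gamma^K$ with end markers in the first and last column. We may assume that every configuration has two successors, indexed by $\beta\in\{0,1\}$, and that halting configurations repeat forever. For $0\le u\le K-3$, symbol $u+1$ of successor $\beta$ is a fixed function $\Delta_\beta(\tau)$ of the triple $\tau$ starting in column $u$.

The transducer receives $z$, and $b^2$ in unary. A move of Player $I$ is a symbol and a bit, and a move of Player $O$ is a bit. The rules are as follows.

- The tables consist of the symbols played by Player $I$.
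- The transducer outputs $\mathit{win}$ if the first table is not the initial configuration, if a table lacks an end marker, or if a table contains an accepting state.
- In the last round of each frame, it stores a bit $\beta$. This is the bit of Player $O$ if the frame's table contains an existential state, and the bit of Player $I$ otherwise.
- In the next table row, Player $O$ *challenges* the first column $u+1\in[1,K-2]$ in which she plays $1$, if any. The query of that frame is then $u$. The frame claims all $\tau$ for which $\Delta_\beta(\tau)$ differs from the challenged symbol.

If $\mathcal A$ accepts, Player $O$ satisfies $\chi_b$ with respect to $K$ by following an accepting computation tree and challenging the first incorrect symbol. If $\mathcal A$ does not accept, Player $I$ writes correct configurations and chooses successors that avoid acceptance. Then $\mathit{win}$ never occurs and no claim is true, so $\chi_b$ fails with respect to $K$.

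Apply Lemma 2 and put $\kappa=TK$. In the first case, $\mathrm{opt}(\varphi)\le TK$. In the second, $\mathrm{opt}(\varphi)\ge T(K+1)$. ∎

**Theorem 3.** *Let $n=|\varphi|$. No deterministic algorithm does any of the following.*

1. *Compute $\mathrm{opt}(\varphi)$ in time $2^{2^{o(n^{3/2})}}$.*
2. *Given $\varphi$ and $\varepsilon$, approximate $\mathrm{opt}(\varphi)$ within a factor $1+\varepsilon$ in time $2^{2^{O(n)}/\varepsilon^{1-\eta}}$, for a fixed $\eta>0$.*
3. *Approximate $\mathrm{opt}(\varphi)$ within a factor $1+2^{-\ell(n)}$ in time $2^{2^{O(n)}}$, for a fixed function $\ell$ with $\ell(n)/n\to\infty$.*

*Proof.* In each case, we choose a function $b=b(m)$ and put $K=2^{b^3}$. By the time hierarchy theorem, some language $L$ is decidable in $2^K$ steps, but not in time $O(2^{K/3})$. Pairing a machine for $L$ with a word of large length $m$ gives an encoding $z$ with $m\le|z|\le2m$. By Lemma 3, membership in $L$ reduces to approximating $\mathrm{opt}(\varphi)$ within the factor $1+1/(2K)$, where $m\le n\le C(2m+b^2)$. It suffices to show that the assumed algorithm does this in time $2^{o(K)}$.

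For the first two items, take $b=\lceil\sqrt m\rceil$, so that $n\in O(b^2)$. The running times are $2^{2^{o(b^3)}}$ and $2^{2^{O(b^2)}K^{1-\eta}}$. Both are $2^{o(K)}$.

For the third, let the running time be $2^{2^{cn}}$. Fix an integer $d>3cC$ and take $b=\lceil(dm)^{1/3}\rceil$. For large $m$, we have $m\le n\le3Cm$ and $\ell(n)\ge b^3+1$, so the approximation is precise enough. Its running time is at most $2^{2^{3cCm}}$, which is $2^{o(K)}$ because $K\ge2^{dm}$. ∎

## 4 Nearly Matching Upper Bounds

We now show that no formula can do much better than the one in Lemma 1. If a word is cut into rows of length $k$, then a row depends on the future only through the first occurrence of each subformula in the next row. We first study this situation abstractly and then construct automata from it.

### 4.1 Covering the Inputs of a Monotone Circuit

A *stack* of width $n$ and depth $H$ has *columns* $0,\dots,k$ and *layers* $1,\dots,H$. It consists of an initial vector $s_0^0\in\{0,1\}^n$ and monotone functions
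$$f_{h,c}\colon\{0,1\}^n\times\{0,1\}^n\to\{0,1\}^n,$$
one for each layer $h$ and column $c$.

On input $x\in[0,k]^n$, put $p_c^0=([x_j<c])_j$ for $0\le c\le k+1$. For each layer $h$, put $s_{k+1}^h=s_0^{h-1}$, $p_0^h=0^n$, and $p_{k+1}^h=1^n$, and compute
$$s_c^h=f_{h,c}(s_{c+1}^h,\,p_{c+1}^{h-1})\quad(c=k,\dots,0),\qquad p_{c+1}^h=p_c^h\vee s_c^h\quad(c=0,\dots,k-1).$$
The vectors computed in this display are the *signals*. We order them by layer and, within a layer, as displayed. Every signal is antitone in $x$.

Think of the columns as a ring. Column $c$ reads the input bits $p_{c+1}^0$ and computes the signals $s_c^h$ and $p_{c+1}^h$. *Cut* $c$ lies immediately to the left of column $c$, and cut $k+1$ is identified with cut $0$. The signals $s_c^h$ and $p_c^h$ *cross* cut $c$. Together, over all layers, they form its *trace*, which has at most $2nH$ bits. The definitions give the following property.

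**Locality.** A signal computed in a set $Z$ of columns is determined by the input bits read in $Z$ and the earlier signals that enter $Z$ from outside.

A *box* is a product of $n$ intervals. The bound in the next lemma does not depend on $k$.

**Lemma 4.** *Consider a stack of width $n\ge2$ and depth $H\le n$, and a cut $\zeta$. Then $[0,k]^n$ is covered by $2^{O((n\log n)^{3/2})}$ boxes, on each of which the trace of $\zeta$ is constant.*

*Proof.* Fix an input $x$. We describe a suitable box containing $x$ with $O((n\log n)^{3/2})$ bits, for a decoder who knows the stack and $\zeta$. Counting descriptions then proves the lemma. We begin with a procedure that needs $O(nH\log n)$ bits and then compress its run.

*The procedure.* We maintain a set $\Sigma$ of cuts, initially $\{0\}$. It divides the columns into intervals, called *regions*. For a region $Z$, let $A_Z=\{j: x_j\in Z\}$. We also maintain an interval $J_Z\subseteq Z$ containing all $x_j$ with $j\in A_Z$, initially $[0,k]$. The current box $\mathcal B$ has the interval $J_Z$ in every coordinate $j\in A_Z$.

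*Inserting* a new cut replaces a region $Z$ by two new regions. Their intervals are their intersections with $J_Z$. In particular, the box can only shrink.

A *step* is possible if some signal crossing a cut in $\Sigma$ is not constant on $\mathcal B$. Let $\sigma$ be the earliest such signal, and let $Z$ be the region in which it is computed. On $\mathcal B$, the coordinates outside $A_Z$ do not affect the input bits read in $Z$. So locality gives:

**(a)** On $\mathcal B$, the signal $\sigma$ and all earlier signals computed in $Z$ depend only on the coordinates in $A_Z$.

In particular, $A_Z\ne\emptyset$. For $c\in J_Z$, let $x^c$ be the least point of $\mathcal B$ with all coordinates in $A_Z$ replaced by $c$. Consider the traces, on input $x^c$, of the at most four cuts that bound $Z$ or $J_Z$. Partition $J_Z$ into the maximal intervals of values $c$ on which these traces are constant, and call them *pieces*. Each bit changes at most once, so there are at most $8nH+1$ pieces.

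If all $x_j$ with $j\in A_Z$ lie in one piece, replace $J_Z$ by that piece. This is a *narrowing step* of $Z$, and its *layer* is the layer of $\sigma$. Otherwise, insert the leftmost cut between pieces that separates two of these $x_j$. This is a *splitting step*. Narrowing has the following effect.

**(b)** After a narrowing step, $\sigma$ is constant on the new box. So is every earlier signal that crosses a cut bounding the old interval $J_Z$.

To see this, consider one of these signals. If it is computed outside $Z$, then it crosses a cut in $\Sigma$ and was already constant. Otherwise, let $[c,c']$ be the chosen piece. By (a) and antitonicity, the signal's value anywhere in the new box lies between its values on $x^c$ and $x^{c'}$, and these are equal.

In each layer, a region computes at most two signals that cross its bounding cuts. Hence it has at most two narrowing steps per layer. The layers of its narrowing steps are non-decreasing, because a constant signal stays constant. There are at most $n-1$ splitting steps, since each increases the number of non-empty sets $A_Z$. Thus the procedure terminates, and then all cuts in $\Sigma$ have constant traces on $\mathcal B$.

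The decoder can follow a run if given:

- a permutation that sorts $x$;
- for each step, its kind and the index of the chosen piece or cut; and
- for each insertion, the number of coordinates to the left of the new cut.

Suppose that, at any times during the run, we insert up to $n$ further cuts that the decoder already knows. There are still only $O(n)$ regions altogether, so the whole run costs $O(nH\log n)$ bits.

The *main run* inserts $\zeta$, unless $\zeta=0$, and takes steps until it terminates. It inserts at most $n$ cuts. Its final box is the one we describe.

*Auxiliary runs.* A *band* is an interval $W=[a,a']$ of layers. Let $y(x)\in[0,k]^n$ be the unique vector such that, on input $x$,
$$p_c^{a-1}=([y_j(x)<c])_j\quad\text{for all }c.$$
The layers in $W$ form a stack whose initial vector is the value of $s_0^{a-1}$ on $x$. On input $y(x)$, it has the same signals as these layers have on $x$.

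The *auxiliary run* for $W$ applies the procedure to this stack and $y(x)$. It first runs until termination. Whenever the main run inserts a cut, the auxiliary run inserts it too, unless it is present, and again runs until termination. Including the initial vector, this costs $O(n|W|\log n)$ bits in total.

For a region $Z$ of the main run, let $\mathcal B_{W,Z}$ be the auxiliary box reached in this way when $Z$ is created. It contains $y(x)$. In the stack of $W$, the two cuts bounding $Z$ have constant traces on it.

*Claim.* Let the narrowing steps of $Z$ in the main run have layers $h_1\le h_2\le\cdots$. Let $J_0$ be the initial interval of $Z$, and let $J_t$ be its interval after step $t$. If $h_t,h_{t+1}\in W$, then $J_{t-1}$ contains an endpoint of one of the $n$ intervals of $\mathcal B_{W,Z}$.

To prove the claim, let $\sigma$ be the signal of step $t+1$. By (a), the main box just before that step contains a point $x'$ that differs from $x$ only in $A_Z$ and gives $\sigma$ a different value.

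Consider the layers below $h_t$. There, $x$ and $x'$ produce the same signals at cut $0$, which belongs to $\Sigma$. By (b) for step $t$, they also produce the same signals at the cuts bounding $J_{t-1}$. The columns outside $J_{t-1}$ read the same input bits on $x$ and $x'$. By locality, they compute the same signals in these layers.

As $a-1<h_t$, the vector $s_0^{a-1}$ is the same on both inputs. So is $p_c^{a-1}$ whenever $c\le\min J_{t-1}$ or $c>\max J_{t-1}$. (For $a=1$, this holds directly.) Consequently, in every coordinate in which $y(x)$ and $y(x')$ differ, both values lie in $J_{t-1}$.

The signal $\sigma$ belongs to a layer in $W$ and crosses a cut bounding $Z$, so it is constant on $\mathcal B_{W,Z}$. Therefore $y(x')\notin\mathcal B_{W,Z}$. Choose $j$ such that $y_j(x')$ lies outside the $j$-th interval of this box. That interval contains $y_j(x)$, so one of its endpoints lies weakly between $y_j(x)$ and $y_j(x')$. This endpoint is in $J_{t-1}$, which proves the claim.

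A point of $J_{t-1}$ determines the first $t-1$ narrowing steps of $Z$, since each of them selects the piece containing it. So if the decoder follows the auxiliary run for $W$, these steps can be replaced by a *hint* of $O(\log n)$ bits. The hint names $W$, one of the $2n$ endpoints, and $t$.

*Choosing the bands.* Consider the bands
$$W_{i,r}=[\,r2^i+1,\ (r+2)2^i\,]\cap[1,H]\qquad(0\le i\le\lceil\log H\rceil,\quad0\le r2^i<H).$$
There are $O(n)$ of them, and their total length is $O(n\log n)$.

To consecutive narrowing steps $t,t+1$ of a region, assign the following pair $(i,r)$. The number $i\ge0$ is least with $2^i\ge h_{t+1}-h_t$, and $r$ satisfies $r2^i<h_t\le(r+1)2^i$. Then $h_t,h_{t+1}\in W_{i,r}$. For a fixed region, each pair is assigned to at most two indices $t$. For $i=0$, this holds because a layer has at most two steps. For $i\ge1$, it holds because every such $t$ has $h_{t+1}-h_t>2^{i-1}$.

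Select each pair $(i,r)$ independently with probability $\pi=(n\log n)^{-1/2}$. The main run does not depend on this choice. For each region, use the hint for the last index $t$ whose pair is selected, if there is one.

Let $Y$ be the length of the longest final segment of indices $t$ whose pairs are not selected. Then $\Pr[Y\ge y]\le(1-\pi)^{\lceil y/2\rceil}$, so $\mathbb E[Y]\le2/\pi$. At most $Y+2$ narrowing steps of the region are not covered by its hint.

The description lists the selected pairs and then follows the main run. Whenever regions are created, it gives the next portions of the selected auxiliary runs, followed by the hints for the new regions. Steps covered by a hint are omitted. The decoder can process this sequentially, since it computes the region and the pieces of each step itself. The expected length is
$$O\Big(n\log n\;+\;\pi\,(n\log n)^2\;+\;\frac{n\log n}{\pi}\Big)=O\big((n\log n)^{3/2}\big).$$
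The second term accounts for the auxiliary runs and the third for the uncovered narrowing steps. Some selection achieves at most this length. ∎

### 4.2 From Boxes to Strategies

Let $\psi_1,\dots,\psi_n=\varphi$ be the subformulas of $\varphi$, each listed after its proper subformulas. We may assume $n\ge2$. Fix $k\ge1$ and a divisor $g$ of $k$.

To treat approximation and exact optimization together, we round deadlines to blocks of length $g$, in the spirit of the alternating color technique [6]. Let $\mathrm{dl}(i)=g\lfloor i/g\rfloor+k$. In the *$(k,g)$-semantics*, $\mathbf{F_P}\psi$ holds at $i$ if $\psi$ holds somewhere in $[i,\mathrm{dl}(i)]$. By monotonicity,
$$(w,k-g+1)\models\varphi\ \Longrightarrow\ w\text{ satisfies }\varphi\text{ in the }(k,g)\text{-semantics}\ \Longrightarrow\ (w,k)\models\varphi.\tag{1}$$
For $g=1$, this is the ordinary semantics.

The truth values $V_j(i)$ of $\psi_j$ at position $i$ obey the *expansion laws*. These are the obvious ones for literals, Boolean connectives, and $\mathbf X$, together with
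$$V_j(i)=\begin{cases}V_b(i)\vee(V_a(i)\wedge V_j(i+1))&\text{if }\psi_j=\psi_a\,\mathbf U\,\psi_b,\\V_b(i)\wedge(V_a(i)\vee V_j(i+1))&\text{if }\psi_j=\psi_a\,\mathbf R\,\psi_b,\\\bigvee_{i\le i'\le\mathrm{dl}(i)}V_a(i')&\text{if }\psi_j=\mathbf{F_P}\psi_a.\end{cases}$$

We evaluate each formula with a delay relative to its subformulas, an idea known for bounded operators as pastification [3, 7]. A *window* is a word of length $(n+1)k$. Put $e_j=(n+1-j)k$. Given a window and a *guess* $q\in\{0,1\}^n$, define $V_j(i)=0$ for $i>e_j$ and $V_j(e_j)=q_j$, and use the expansion laws for $i<e_j$. These laws refer to a subformula $\psi_a$ only at positions up to $e_a$.

The evaluation can be carried out backwards with the vectors $d(i)\in[0,k]^n$ given by
$$d_j(i)=\min\big(\{t\in[0,k-1]: V_j(i+t)=1\}\cup\{k\}\big).$$
Indeed, $d(i)$ is computable from $i$, the guess, the letter at $i$, and $d(i+1)$. At the end of the window, all entries equal $k$.

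Let $v$ be a word of length $m\le(n+1)k$. Its *profile* consists of $m$ and a table indexed by all guesses $q$ and all $d\in[0,k]^n$. To obtain an entry, run the backward evaluation over $v$, starting from $d(m)=d$. Record the bits $[d_j(i)=0]$ and $[d_j(i)<k]$ for all $j$ and all multiples $i\in[0,m]$ of $k$. Let $N$ be the number of distinct profiles, and note that $N>k$.

**Lemma 5.** *In time $N^{2^{O(n)}}$, one can decide whether Player $O$ can enforce $\varphi$ in the $(k,g)$-semantics and, if so, compute a finite-state strategy that does.*

*Proof.* The profile of a word extended by one letter is computable from the old profile and the letter, with one backward step per entry. So the profiles are the states of a deterministic automaton, which can be constructed by exploration in time $N^{O(n)}$.

The *summary* of a window is the part of its profile with $d=(k,\dots,k)$. It maps guesses to $O(n^2)$ bits, so there are $2^{2^{O(n)}}$ summaries. For an $\omega$-word $w$, let window $r$ be the one starting at position $rk$.

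We define a nondeterministic automaton that reads the summaries of windows $0,1,2,\dots$ Its states are the vectors $q\in\{0,1\}^n$, and $q$ is initial if $q_n=1$. It may move from $q$ to $q'$ if the evaluation with guess $q'$ yields $V_j(e_j-k)=q_j$ for all $j$. A run is accepting if, for each $\psi_j=\psi_a\,\mathbf U\,\psi_b$, infinitely many of its evaluations have $V_j(0)=0$ or $d_b(0)<k$. All these conditions can be read off the summaries. The automaton is equivalent to a Büchi automaton with $2^{O(n)}$ states.

Suppose that $w$ satisfies $\varphi$. For window $r$, guess the truth value of each $\psi_j$ at position $rk+e_j$. Then $V_j(i)$ is the truth value at $rk+i$ for all $i\le e_j$, and we obtain an accepting run.

Conversely, take an accepting run, and let $V^r$ be its evaluation of window $r$. The transitions ensure $V_j^r(e_j)=V_j^{r+1}(e_j-k)$. By induction on $j$ and downward induction on $i$,
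$$V_j^r(i+k)=V_j^{r+1}(i)\quad\text{for }0\le i\le e_j-k.$$
Hence $V_j^*(rk+i)=V_j^r(i)$, for $0\le i\le e_j$, is well defined and satisfies the expansion laws at all positions.

By induction on $j$, the equality $V_j^*(i)=1$ implies that $\psi_j$ holds at $i$. The laws give this directly, except when $\psi_j=\psi_a\,\mathbf U\,\psi_b$ and $V_b^*$ is zero from $i$ on. But then $V_j^*$ is one from $i$ on, contradicting acceptance. As $V_n^*(0)=1$, the word satisfies $\varphi$.

Determinize the Büchi automaton and feed it with $n+1$ staggered copies of the profile automaton. Steps that complete no window get a least significant color. This gives a deterministic parity automaton for $\varphi$ with $N^{O(n)}2^{2^{O(n)}}$ states and $2^{O(n)}$ colors. Splitting each transition into a move of Player $I$ and a move of Player $O$ yields a parity game. It can be solved in the stated time, and a positional winning strategy gives the required finite-state strategy. ∎

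It remains to count the profiles.

**Lemma 6.**

1. *We have $N\le k\cdot2^{2^{O(n)}k/g}$.*
2. *If $g=1$, then $N\le(k+1)^{2^{O((n\log n)^{3/2})}}$.*

*Proof.* Fix one of the $(n+1)k+1$ lengths $m$, and let $v$ have length $m$.

1.) Divide $v$ into at most $(n+1)k/g$ blocks of length $g$, of which the last may be shorter. All positions of a block $[i,i'-1]$ have the same deadline. So the evaluation on the block is determined by $3n$ bits: the guess, the values $V_j(i')$, and whether each $V_j$ equals one somewhere in $[i',\mathrm{dl}(i)]$.

The *type* of the block maps these bits to $2n$ bits: the values $V_j(i)$, and whether each $V_j$ equals one somewhere in the block. There are $2^{2^{O(n)}}$ types. Deadlines are multiples of $g$. Therefore, given $q$ and $d$, the argument of each type is determined by $d$ and the results for the later blocks. The bits recorded in the profile are determined in the same way. Hence the sequence of types determines the profile.

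2.) Fix a guess $q$. We represent the backward evaluation by a stack of width $2n$ and depth $n+1$. Column $c<k$ of layer $h$ stands for position $i=m-hk+c$. The signal $s_c^h$ consists of the bits $V_j(i)$ and bits $O_j(i)$. The latter say that $V_j$ equals one somewhere from $i$ to the last position of that layer. Column $k$ copies the $V$-bits and sets the $O$-bits to zero. Columns that stand for negative positions output zero.

The input is $d$, padded with $n$ entries $k$, and the initial vector is $(([d_j=0])_j,\,0^n)$. The expansion law for $\mathbf{F_P}\psi_a$ is the disjunction of $O_a(i)$ and bit $a$ of $p_{c+1}^{h-1}$. All other laws, and $O_j(i)$, need only $s_{c+1}^h$ and values already computed at $i$. Literals and the values prescribed for $i\ge e_j$ are constants. Thus the functions $f_{h,c}$ are monotone.

All multiples $i<m$ of $k$ lie in column $\zeta=(-m)\bmod k$. For such a position in layer $h$, we have $[d_j(i)=0]=V_j(i)$. Moreover, $[d_j(i)<k]$ is the disjunction of $O_j(i)$ and bit $j$ of $p_\zeta^{h-1}$. So the profile entry is determined by $d$ and the trace of $\zeta$.

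By Lemma 4, the profile can therefore be specified by listing $2^{O((n\log n)^{3/2})}$ boxes with their traces, for each of the $2^{2n}$ pairs of a guess and an initial vector. A box and a trace take $O(n\log(k+1)+n^2)$ bits. The bound follows. ∎

We can now state the algorithms. Both first test whether $\mathrm{opt}(\varphi)=0$. This is an LTL realizability problem, since $\mathbf{F_P}\psi$ then means $\psi$. Assume that the test fails, and let $U=2^{2^{O(n)}}$ be the bound of Theorem 1.

The exact algorithm applies Lemma 5 with $g=1$ to $k=1,\dots,U$. It returns the least successful $k$, or $\infty$ if there is none. By Lemma 6.2, it runs in time $2^{2^{O((n\log n)^{3/2})}}$.

The approximation algorithm applies Lemma 5 to all pairs with $g\mid k$, $1\le k\le2U$, and $k/g\le2/\varepsilon+2$. It also returns the least successful $k$, or $\infty$. By Lemma 6.1, it runs in time $2^{2^{O(n)}/\varepsilon}$. By (1), the strategy it finds realizes $\varphi$ with respect to the returned bound.

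To bound the ratio, let $\varphi$ be realizable. Put $g=\lceil\varepsilon\cdot\mathrm{opt}(\varphi)/2\rceil$, and let $k$ be the least multiple of $g$ with $k-g+1\ge\mathrm{opt}(\varphi)$. Then
$$k\le\mathrm{opt}(\varphi)+2(g-1)\le(1+\varepsilon)\,\mathrm{opt}(\varphi)\le2U\qquad\text{and}\qquad k/g\le2/\varepsilon+2.$$
So this pair is tried, and it is successful by (1). We have proved the following.

**Theorem 4.** *Let $n=|\varphi|$.*

1. *The value $\mathrm{opt}(\varphi)$ can be approximated within a factor $1+\varepsilon$ in time $2^{2^{O(n)}/\varepsilon}$.*
2. *The value $\mathrm{opt}(\varphi)$ can be computed in time $2^{2^{O((n\log n)^{3/2})}}$.*

*If $\varphi$ is realizable, both algorithms also produce a strategy for the returned bound, whose size is at most the running time.*

Theorems 2 and 4 also give a steep instance of the tradeoff between size and quality studied in [11]. Optimal strategies for $\varphi_b$ need $2^{2^{b^3-1}}$ states. Once the bound is relaxed by the factor $1+2^{-b^2}$, a strategy with $2^{2^{O(b^2)}}$ states suffices.

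## 5 Conclusion

Measured in the number $n$ of distinct subformulas, optimal Prompt-LTL synthesis is more expensive than LTL synthesis, in both time and memory. Its top exponent lies between $n^{3/2}$ and $(n\log n)^{3/2}$, up to constant factors. Within the running time $2^{2^{O(n)}}$, the factor two of Tentrup, Weinert, and Zimmermann can be lowered to $1+2^{-cn}$ for every constant $c$, but not to $1+2^{-\omega(n)}$.

Three questions remain. The first is to close the logarithmic gap in the top exponent. The second is whether optimization is still more expensive than approximation when formulas are measured by their length as strings. Our lower bound does not show this, because it relies on sharing one decoder among many digits. The third is whether $3/2$ remains the right exponent for Parametric LTL specifications that are evaluated with several different bounds.

## References

[1] R. Alur, K. Etessami, S. La Torre, D. Peled. Parametric temporal logic for "model measuring". *ACM Transactions on Computational Logic* 2(3), 2001.

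[2] A. K. Chandra, D. Kozen, L. J. Stockmeyer. Alternation. *Journal of the ACM* 28(1), 1981.

[3] A. Cimatti, L. Geatti, N. Gigante, A. Montanari, S. Tonetta. Reactive synthesis from extended bounded response LTL specifications. *FMCAD*, 2020. arXiv:2008.05335.

[4] E. Grädel, W. Thomas, T. Wilke (eds.). *Automata, Logics, and Infinite Games.* LNCS 2500, Springer, 2002.

[5] J. Hartmanis, R. E. Stearns. On the computational complexity of algorithms. *Transactions of the AMS* 117, 1965.

[6] O. Kupferman, N. Piterman, M. Y. Vardi. From liveness to promptness. *Formal Methods in System Design* 34(2), 2009.

[7] O. Maler, D. Nickovic, A. Pnueli. On synthesizing controllers from bounded-response properties. *CAV*, 2007.

[8] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3(3), 2007.

[9] A. Pnueli, R. Rosner. On the synthesis of a reactive module. *POPL*, 1989.

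[10] R. Rosner. *Modular Synthesis of Reactive Systems.* PhD thesis, Weizmann Institute of Science, 1992.

[11] L. Tentrup, A. Weinert, M. Zimmermann. Approximating optimal bounds in Prompt-LTL realizability in doubly-exponential time. *GandALF*, EPTCS 226, pp. 302–315, 2016. arXiv:1511.09450.

[12] M. Y. Vardi, L. J. Stockmeyer. Improved upper and lower bounds for modal logics of programs. *STOC*, 1985.

[13] A. Weinert, M. Zimmermann. Easy to win, hard to master: Optimal strategies in parity games with costs. *Logical Methods in Computer Science* 13(3), 2017. arXiv:1604.05543.

[14] M. Zimmermann. Optimal bounds in parametric LTL games. *Theoretical Computer Science* 493, 2013. Conference version: *GandALF*, 2011, arXiv:1106.1237.
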